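\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}_{22}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A Sharp Limit on the Eigenvalue Analysis of\\ Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Syed showed that the second moments of linear temporal difference (TD) learning with learning rate $\alpha$ contract by a factor $1-2a\alpha+o(\alpha)$ per step, where $-a$ is the largest real part of an eigenvalue of the mean update matrix. We determine how small $\alpha$ must be for this formula to be accurate. For TD(0) with $d$ features and discount factor $\gamma$, the worst-case fraction of the predicted rate that is actually achieved is
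\[
\left[\tanh\frac{\log(1/\alpha)}{4d-2}\right]^{\frac{2}{\pi}\arcsin\gamma}.
\]
We prove a guarantee for every instance and construct a matching example, under both IID and Markov sampling. The two bounds agree up to rescaling $\alpha$ by a polynomial in $d$, the mixing time, and $1/a$. It follows that a fixed fraction of the predicted rate can require a learning rate exponentially small in $d$. At polynomially small learning rates, the prediction is too optimistic by a worst-case factor of order $(d/\log d)^{(2/\pi)\arcsin\gamma}$. For fixed $d$, the remainder $o(\alpha)$ can be of order $\alpha^{1+1/(2d-1)}$. In high dimension the same slowdown occurs on almost every trajectory.
\end{abstract}

\section{Introduction}

TD learning with linear features is a basic method for evaluating a policy in reinforcement learning \cite{sutton,tvr}. Its behavior at a constant learning rate $\alpha$ is usually described through the mean update matrix $\bar A$, and there are two ways of doing so. Finite sample analyses use the symmetric part of $\bar A$, a Lyapunov equation, or a change of basis \cite{bhandari,srikant,mou,durmus,samsonov,forzo}. Recent work also gives guarantees with learning rates that do not depend on the conditioning of the features \cite{kobeissi,lee}. These results are upper bounds on the error. Hu and Syed \cite{hu} instead use Markov jump linear system (MJLS) theory to identify the exact contraction factor of the second moments. It is the spectral radius of a matrix $\HH$, and their perturbation analysis gives
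\begin{align}\label{eq:hs}
\sigma(\HH)=1-2a\alpha+o(\alpha),\qquad a=-\max_j\real\lambda_j(\bar A).
\end{align}
They suggest that a better Lyapunov function would bring the finite sample rates into agreement with \eqref{eq:hs}. To our knowledge, it has not been determined at which learning rates such an agreement is possible.

We answer this question for TD(0). The answer comes from two competing effects. First, sampling noise acts like a perturbation of $\bar A$ of size $\sqrt\alpha$, so approximate eigenvalues with that residual slow the algorithm as much as true eigenvalues do. Second, the numerical range of $-\bar A$ lies in a sector of half-angle $\arcsin\gamma$. The hyperbolic geometry of this sector limits how far an approximate eigenvalue can be from the spectrum. Write $\sigma(\HH)=1-2\alpha R(\alpha)$, and set
\begin{align}\label{eq:F}
\nu=\frac2\pi\arcsin\gamma,\qquad F_d(u)=\left[\tanh\frac{\log(1/u)}{4d-2}\right]^{\nu}\quad(0<u<1).
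\end{align}
We make the following contributions.
\begin{enumerate}
\item We give nonasymptotic upper and lower bounds on $R(\alpha)$ in terms of the resolvent of $\bar A$, for IID and for Markov sampling (Theorems \ref{thm:iid} and \ref{thm:markov}).
\item We prove that every TD(0) instance has $R(\alpha)\ge aF_d(B\alpha)$, where $B$ is polynomial in the problem parameters. For every $\gamma$ and $d\ge2$ we construct one instance, independent of $\alpha$, with $R(\alpha)\le aF_d(\alpha/B')$ for all $\alpha\le1/B'$. On this instance both $B$ and $B'$ are polynomial in $d$. This is our main result (Theorem \ref{thm:main}).
\item We show that the almost sure rate of this instance obeys the same law at polynomially and exponentially small learning rates (Theorem \ref{thm:as}). The slowdown is therefore not caused by rare trajectories.
\end{enumerate}

Several ingredients are classical. Fractional powers at a Jordan block are the subject of Lidskii's theory \cite{moro}, and they appear in the Lyapunov exponents of nilpotent systems under small noise \cite{pinsky}. Those expansions are for a fixed dimension. The idea that random perturbations can sustain the transients of a nonnormal matrix is known in fluid dynamics and in the theory of pseudospectra \cite{farrell,te}. We also borrow shifted Gramians \cite{vanbiervliet}, Poisson equation corrections \cite{bmp}, resolvent estimates by Blaschke products (see \cite{davies,nikolski}), and geometric approximate eigenvectors of Toeplitz matrices \cite{reichel}. What is new here is the sharp joint dependence \eqref{eq:F} on $\alpha$, $d$ and $\gamma$, and its attainment by on-policy TD learning along a single trajectory.

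\section{Background}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\sigma(\cdot)$ for the spectral radius. The norm of a function on a finite set is the largest norm of its values. The $d\times d$ matrix $J$ has ones on the first superdiagonal and zeros elsewhere. We fix $\gamma\in(0,1)$, and $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. Put
\[
\vartheta=\arcsin\gamma,\qquad x(t)=\left(\frac{1-t}{1+t}\right)^{\nu}\quad(0<t<1).
\]
Then $F_d(u)=x(u^{1/(2d-1)})$. Since $0<\nu<1$,
\begin{align}\label{eq:x}
x(t)\ge\frac{1-t}{2},\qquad -x'(t)=2\nu(1-t)^{\nu-1}(1+t)^{-\nu-1}\ge\frac\nu2 .
\end{align}

\subsection{TD learning as a jump system}
An \emph{instance} consists of a finite, irreducible, aperiodic Markov chain $\{s^k\}$ and features $\phi(s)\in\R^d$ that span $\R^d$ and satisfy $\norm{\phi(s)}\le1$. The rewards are arbitrary. The error of TD(0) satisfies
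\[
\xi^{k+1}=(I+\alpha A(z^k))\xi^k+\alpha b(z^k),\qquad A(s,s')=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^\tp .
\]
Under Markov sampling, $z^k=(s^k,s^{k+1})$. Under IID sampling, the $z^k$ are independent stationary transitions. In both cases $\{z^k\}$ is an ergodic chain on the transitions of positive probability. We denote its transition matrix by $P$ and its stationary law by $\pi$, and we start it from $\pi$ unless stated otherwise. Note that $\norm{A}\le2$. Set $M=-\bar A=-\pi A$, so that $a$ is the smallest real part of an eigenvalue of $M$.

We measure mixing and multiplicative noise by
\[
\tau=1+\sum_{k\ge1}\max_i\norm{P^k(i,\cdot)-\pi}_1,\qquad
\chi=\min_{\substack{u,v\in\R^d\\ \norm u=\norm v=1}}\ \lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^{n}u^\tp A(z^k)v .
\]
For a function $Z$ of the jump parameter, let $\hat Z=\sum_{k\ge0}(P^kZ-\pi Z)$. Then
\begin{align}\label{eq:poisson}
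\hat Z-P\hat Z=Z-\pi Z,\qquad \pi\hat Z=0,\qquad \norm{\hat Z}\le2\tau\norm Z .
\end{align}
With $X=u^\tp Av$, the limit defining $\chi$ equals $\pi(X^2+2X\,P\hat X)-(\pi X)^2$. In particular $\chi\le8\tau$.

Let $H_i=I+\alpha A(i)$ and $\Pi_k=H_{z^{k-1}}\cdots H_{z^0}$. The second moment matrix of \cite{hu} is $\HH=(P^\tp\otimes I)\diag(H_i\otimes H_i)$. Its transpose represents the operator $(\cT W)_i=H_i^\tp(PW)_iH_i$ on matrix-valued functions.

\begin{lem}\label{lem:comp}
We have $\sigma(\HH)=\lim_k(\E\norm{\Pi_k}^2)^{1/k}$. Let the $W_i$ be symmetric and let $\rho\ge0$. If $W\succ0$ and $\cT W\preceq\rho W$, then $\sigma(\HH)\le\rho$. If $\pi W\succ0$ and $\cT W\succeq\rho W$, then $\sigma(\HH)\ge\rho$.
\end{lem}
\begin{proof}
Since $(\cT^kW)_i=\E[\Pi_k^\tp W_{z^k}\Pi_k\mid z^0=i]$, the norm of $\cT^k$ is comparable to $\E\norm{\Pi_k}^2$, uniformly in $k$. Gelfand's formula gives the first claim. The operator $\cT$ preserves the semidefinite order, so both inequalities can be iterated. In the last case, some $W_i$ has a positive eigenvalue.
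\end{proof}

Thus $R(\alpha)$ constrains the actual learning curve. Let $e_k(v)$ be the mean square error from $\xi^0=v$. Then $\frac12(e_k(v)+e_k(-v))-e_k(0)=\E\norm{\Pi_kv}^2$. Hence the mean square error cannot approach its limit at a geometric rate better than $1-2\alpha R(\alpha)$ from all initial points.

\subsection{Shifted Gramians}
For a real matrix $M$ whose eigenvalues have smallest real part $a$, and for $r<a$ and $w\in\mathbb C$, define
\[
V_r=\int_0^\infty e^{2ry}e^{-yM^\tp}e^{-yM}dy,\qquad \delta(w)=\min_{\norm v=1}\norm{(M-wI)v}.
\]
The matrix $V_r$ is positive definite. Its norm is continuous in $r$, tends to $0$ as $r\to-\infty$, and tends to $\infty$ as $r\uparrow a$. Moreover,
\begin{align}
M^\tp V_r+V_rM&=2rV_r+I,\label{eq:lyap}\\
\norm{V_r}&\le\frac1{2\pi}\int_{\R}\delta(r+i\omega)^{-2}d\omega,\label{eq:planch}\\
r&\le\real w+\tfrac12\delta(w)^2\norm{V_r}.\label{eq:cs}
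\end{align}
Inequality \eqref{eq:planch} follows from Plancherel's theorem. For \eqref{eq:cs}, we may assume $\real w<r$. Write $v=\int_0^\infty e^{wy}e^{-yM}(M-wI)v\,dy$. The Cauchy--Schwarz inequality gives $\norm v^2\le\norm{V_r}\norm{(M-wI)v}^2/(2(r-\real w))$.

\section{A sector perspective on TD learning}

Let $\Sigma=\E\phi(s)\phi(s)^\tp\succ0$. For $v\in\mathbb C^d$, stationarity and the Cauchy--Schwarz inequality give $|v^*Mv-v^*\Sigma v|\le\gamma\,v^*\Sigma v$. Therefore $a>0$, and the numerical range of $M$ lies in the sector $|\arg w|\le\vartheta$. This fact alone controls the shifted Gramians.

\begin{prop}\label{prop:gram}
For every instance and every $t\in(0,1)$, the value $r=a\,x(t)$ satisfies
\[
\norm{V_r}\le \frac{Cd^2}{r\,t^{2d-1}} .
\]
\end{prop}
\begin{proof}
Let $p=1/\nu$ and $q=p^{1-1/d}\ge1$. Let $\mathcal D$ be the open sector of half-angle $\vartheta_1=\pi/(2q)=\vartheta p^{1/d}$. Then $\vartheta_1\le\pi/2$ and $\vartheta_1-\vartheta\ge c/d$. The resolvent norm is at most the inverse distance to the numerical range. Hence
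\begin{align}\label{eq:outside}
\norm{w(wI-M)^{-1}}\le1/\sin(\vartheta_1-\vartheta)\le Cd\qquad(w\notin\mathcal D,\ \real w\ge0).
\end{align}
List the eigenvalues $\mu_1,\dots,\mu_d\in\mathcal D$ with multiplicity, taking $\real\mu_1=a$, and put
\[
\beta_j(w)=\frac{w^q-\mu_j^q}{w^q+\overline{\mu_j^q}} .
\]
Each $\beta_j$ vanishes at $\mu_j$ and has modulus one on $\partial\mathcal D$. So $w(wI-M)^{-1}\prod_j\beta_j(w)$ is analytic in $\mathcal D$ and continuous on its closure, including infinity. By the maximum principle, its norm is at most $Cd$.

Let $h$ be the hyperbolic distance of the right half-plane, with length element $|dw|/\real w$. Recall that $\tanh(h(w,\mu)/2)=|w-\mu|/|w+\bar\mu|$. The map $w\mapsto w^q$ takes $\mathcal D$ conformally onto the half-plane, and pulls this length element back to
\[
\frac{q\,|dw|}{|w|\cos(q\arg w)}\ge\frac{q\,|dw|}{\real w}.
\]
Consequently $|\beta_j(w)|\ge\tanh(q\,h(w,\mu_j)/2)$.

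Now let $w\in\mathcal D$ have real part $r$. Then $h(w,\mu_j)\ge\log(a/r)$, and the definition of $r$ says that $t=\tanh(\frac p2\log(a/r))$. Concavity of $\tanh$ gives $|\beta_j(w)|\ge(q/p)t=p^{-1/d}t$. We use this for $j\ge2$. For $j=1$ we use $q\ge1$ to get $|\beta_1(w)|^{-2}\le1+4ra/|w-\mu_1|^2$. Therefore
\[
\delta(w)^{-2}\le\frac{Cd^2}{t^{2d-2}}\left(\frac1{|w|^2}+\frac{4a}{r|w-\mu_1|^2}\right).
\]
By \eqref{eq:outside}, this also holds on the rest of the line $\real w=r$. The expression in parentheses has integral $\pi/r+4\pi/(r(1-x(t)))$ along the line. Finally, $1-x(t)\ge\nu t/2$ by \eqref{eq:x}, and \eqref{eq:planch} completes the proof.
\end{proof}

To attain this bound, we apply the conformal map from the disk onto the sector to a Jordan block. The resulting matrix can be realized by TD(0) on a rapidly mixing chain.

\begin{prop}\label{prop:inst}
For every $d\ge2$ there is an instance with $a=cd^{-2}$ such that, under either sampling model, $\tau\le Cd$, $\chi\ge cd^{-8}$, and
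\begin{align}\label{eq:pseudo}
\delta(a\,x(t))\le8a\,d^{3/2}t^d\qquad\text{for all }t\in(0,1).
\end{align}
\end{prop}
\begin{proof}
The construction is given in Section \ref{sec:construction} of the supplementary material.
\end{proof}

The lower bound on $\chi$ is obtained by adding a little observation noise to the features. We call a random variable \emph{standard} if it takes the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Its first four moments are those of a standard Gaussian.

\begin{lem}\label{lem:noise}
Let a chain carry features $\phi_0$, and put $M_1=\E\phi_0(s)(\phi_0(s)-\gamma\phi_0(s'))^\tp$. Append to the state at each time a fresh vector $g^k$ of $d$ independent standard variables, and set $\phi=\sqrt\lambda\,(\phi_0+\sqrt\epsilon\,g)$. Then $M=\lambda(M_1+\epsilon I)$, and $\chi\ge\lambda^2\epsilon^2/2$ under either sampling model.
\end{lem}
\begin{proof}
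The formula for $M$ follows from independence. Fix unit vectors $u,v$ and let $X_k=u^\tp A(z^k)v$. Under Markov sampling, condition on the original chain and on $g^k$ for odd $k$. The sums $X_{k-1}+X_k$ with $k$ even are then independent. Each equals $-\lambda\epsilon(u^\tp g^k)(v^\tp g^k)$ plus an affine function of $g^k$. These two parts are uncorrelated, and the first has variance $\lambda^2\epsilon^2(1+(u^\tp v)^2)$. The law of total variance gives the claim. Under IID sampling, the same computation applies to each $X_k$ separately.
\end{proof}

\section{Rates under the IID assumption}

We begin with IID sampling, where one identity gives both bounds.

\begin{thm}\label{thm:iid}
Suppose that sampling is IID, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] If $r<a$ and $4\alpha\norm{V_r}\le1$, then $R(\alpha)\ge r$.
\item[(b)] If $\chi>0$, then $R(\alpha)\le\real w+\delta(w)^2/(2\chi\alpha)$ for every $w\in\mathbb C$.
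\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:lyap},
\[
\E[H^\tp V_rH]=(1-2r\alpha)V_r-\alpha I+\alpha^2\E[A^\tp V_rA].
\]
The spectral decomposition of $V_r$ gives $\chi\norm{V_r}I\preceq\E[A^\tp V_rA]\preceq4\norm{V_r}I$. In case (a) we get $\E[H^\tp V_rH]\preceq(1-2r\alpha)V_r$. Iterating and using Lemma \ref{lem:comp} gives $R(\alpha)\ge r$. For (b), choose $r$ with $\norm{V_r}=1/(\chi\alpha)$. The reverse inequality then holds, so $R(\alpha)\le r$. (This conclusion is trivial if $1-2r\alpha<0$.) Now apply \eqref{eq:cs}.
\end{proof}

\paragraph{The relevant size of a perturbation.} Part (b) says that a point $w$ limits the rate once $\delta(w)$ is small compared with $\sqrt\alpha$. In \eqref{eq:pseudo} the residual is exponentially small in $d$, even at points a fixed fraction of $a$ away from the spectrum.

\section{Rates under the Markov assumption}

Temporal correlation adds terms of order $\alpha^2$ with no definite sign, and they can be larger than the positive term used above. They turn out to be equivalent to an $O(\tau\alpha)$ change in $M$. This is much smaller than $\sqrt\alpha$, so Theorem \ref{thm:iid} survives in the following form. It includes IID sampling as the case $\tau=1$.

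\begin{thm}\label{thm:markov}
The following hold for every instance.
\begin{enumerate}
\item[(a)] If $0\le r<a$ and $100\tau\alpha\norm{V_r}\le1$, then $R(\alpha)\ge r$.
\item[(b)] If $0<\alpha\le10^{-4}\chi/\tau^2$, then for every $w\in\mathbb C$,
\[
R(\alpha)\le\real w+\frac{(\delta(w)+8\tau\alpha)^2}{\chi\alpha}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:markovproof} of the supplementary material.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Under either sampling model, the following hold.
\begin{enumerate}
\item[(a)] Let $B=Cd^3\tau/a$. Every instance satisfies
\[
R(\alpha)\ge a\,F_d(B\alpha)\qquad\text{for }0<\alpha\le1/(2B).
\]
\item[(b)] Let $d\ge2$ and $B'=Cd^{25}$. The instance of Proposition \ref{prop:inst} has $B\le Cd^6$ and satisfies
\[
R(\alpha)\le a\,F_d(\alpha/B')\qquad\text{for }0<\alpha\le1/B'.
\]
\end{enumerate}
\end{thm}
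\begin{proof}
(a) Take $t=(B\alpha)^{1/(2d-1)}$ and $r=a\,x(t)=aF_d(B\alpha)$. Since $B\alpha\le\frac12$, \eqref{eq:x} gives $r\ge ca/d$. By Proposition \ref{prop:gram}, $100\tau\alpha\norm{V_r}\le Cd^3\tau/(aB)$. This is at most one if the constant in $B$ is large enough, and Theorem \ref{thm:markov}(a) applies.

(b) We have $\chi/\tau^2\ge cd^{-10}$, so Theorem \ref{thm:markov}(b) applies. Taking $w=a\,x(t)$ and using \eqref{eq:pseudo},
\[
R(\alpha)/a\le x(t)+Cd^9t^{2d}/\alpha+Cd^{12}\alpha\qquad(0<t<1).
\]
Let $B_0=C_0d^{10}$ with $C_0$ large. Set $t_0=(\alpha/B_0)^{1/(2d-1)}$ and $t=(1+1/d)t_0$. Then $t^{2d}\le e^2t_0\alpha/B_0<1$. Since $d\ge2$, we also have $t_0\ge(\alpha/B_0)^{1/3}$. Together with \eqref{eq:x}, this gives
\[
\frac{R(\alpha)}a\le x(t_0)-t_0\left(\frac{\nu}{2d}-\frac{Cd^9}{B_0}-Cd^{12}\alpha^{2/3}B_0^{1/3}\right).
\]
Choose $C_0$ so that the second term in parentheses is at most $\nu/(4d)$. Then choose the constant in $B'$ so that $B'\ge B_0$ and the third term is at most $\nu/(4d)$ for $\alpha\le1/B'$. We obtain $R(\alpha)/a\le F_d(\alpha/B_0)\le F_d(\alpha/B')$.
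\end{proof}

We next read off the consequences for TD learning. Let $\ell=\log(1/\alpha)$. By concavity of $\tanh$, multiplying or dividing $\alpha$ by a fixed polynomial in $d$ changes $F_d(\alpha)$ by a factor $1+O(\ell^{-1}\log d)$. Consider the instances with $\tau/a\le Cd^{m}$, for a fixed $m\ge3$ and $d\ge2$. Once $\ell$ exceeds a suitable multiple of $\log d$, Theorem \ref{thm:main} gives
\begin{align}\label{eq:law}
\inf\frac{R(\alpha)}a=\left(1+O\Big(\frac{\log d}{\ell}\Big)\right)\left[\tanh\frac{\ell}{4d-2}\right]^{\nu},
\end{align}
where the infimum is over these instances and the constants depend only on $\gamma$ and $m$.

\paragraph{Exponentially small learning rates.} At $\alpha=e^{-\kappa d}$ with fixed $\kappa>0$, the ratio \eqref{eq:law} converges to $(\tanh(\kappa/4))^{\nu}$ as $d\to\infty$. Hence the learning rate needed to guarantee a fraction $\rho\in(0,1)$ of the predicted rate is
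\[
\alpha=\left(\frac{1-\rho^{1/\nu}}{1+\rho^{1/\nu}}\right)^{2d+o(d)} .
\]
For $\gamma=0.9$ and $\rho=\frac12$, this is roughly $4.9^{-d}$. The obstruction concerns the exact rate, so no choice of Lyapunov function can avoid it.

\paragraph{Polynomially small learning rates.} At $\alpha=d^{-k}$, with $k$ a sufficiently large constant, the worst-case value of $a/R(\alpha)$ is $\Theta((d/\log d)^\nu)$. The loss is unbounded in the dimension, but it is sublinear for every $\gamma<1$. For $\gamma=\frac12$ the exponent is $\frac13$.

\paragraph{The remainder in fixed dimension.} As $u\to0$, we have $1-F_d(u)\sim2\nu u^{1/(2d-1)}$. Thus every instance has $\sigma(\HH)\le1-2a\alpha+O(\alpha^{1+1/(2d-1)})$, and the instance of Proposition \ref{prop:inst} has
\[
\sigma(\HH)=1-2a\alpha+\Theta\big(\alpha^{1+1/(2d-1)}\big).
\]
This is consistent with \eqref{eq:hs}. However, the supplementary material of \cite{hu} states an $O(\alpha^2)$ remainder for the Markov case without a semisimplicity assumption on $\bar A$. That stronger statement fails already for two features, where the remainder can be of order $\alpha^{4/3}$.

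\paragraph{Typical trajectories.} Second moments can be dominated by rare events, so it is natural to ask about
\[
R_{\rm as}(\alpha)=-\lim_{k\to\infty}\frac{\log\norm{\Pi_k}}{\alpha k}.
\]
By the Furstenberg--Kesten theorem \cite{fk}, this limit exists almost surely and equals the limit of the expectations. Jensen's inequality gives $R_{\rm as}\ge R$, so Theorem \ref{thm:main}(a) also holds for $R_{\rm as}$. The next result shows that it remains sharp.

\begin{thm}\label{thm:as}
There is a constant $K=K(\gamma)$ such that, whenever $K\log d\le\ell\le d\log d$, the instance of Proposition \ref{prop:inst} satisfies
\[
R_{\rm as}(\alpha)\le\left(1+\frac{K\log d}{\ell}\right)a\,F_d(\alpha)
\]
under either sampling model. Hence \eqref{eq:law} also holds for $R_{\rm as}$ in this range.
\end{thm}
\begin{proof}
See Section \ref{sec:asproof} of the supplementary material.
\end{proof}

\paragraph{Example 1: stacked observations.} The need for exponentially small learning rates also arises with familiar and perfectly conditioned features. Let $\{o^k\}$ be independent standard variables, and let the state and $\phi_0$ be the window $(o^k,\dots,o^{k-d+1})$. Apply Lemma \ref{lem:noise} with a fixed $\epsilon\in(0,1]$ and $\lambda=1/(12d)$. Writing $\gamma_\epsilon=\gamma/(1+\epsilon)$, we get
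\[
a=\lambda(1+\epsilon),\qquad\Sigma=aI,\qquad M=a(I-\gamma_\epsilon J),\qquad\tau\le2d+1 .
\]
The eigenvalues do not depend on $\gamma$ at all. Fix $t\in(0,1)$ and put $r=a(1-\gamma_\epsilon t)$. The vector $(1,t,\dots,t^{d-1})$ shows that $\delta(r)\le at^d$. On the line $\real w=r$, the finite Neumann series gives $\delta(w)^{-1}\le d\,t^{1-d}/|w-a|$. So \eqref{eq:planch} gives $\norm{V_r}\le d^2t^{1-2d}/(2a\gamma_\epsilon)$. Now take $\alpha=e^{-\kappa d}$. Apply Theorem \ref{thm:markov}(a) with $t>e^{-\kappa/2}$ and Theorem \ref{thm:markov}(b) with $t<e^{-\kappa/2}$. This yields
\[
\lim_{d\to\infty}R(e^{-\kappa d})/a=1-\gamma_\epsilon e^{-\kappa/2}.
\]
For small $\kappa$ and $\epsilon$, the true rate is therefore close to $(1-\gamma)\lambda_{\min}(\Sigma)$, the quantity that appears in \cite{bhandari,samsonov}. The eigenvalue prediction exceeds it by nearly the full horizon $1/(1-\gamma)$.

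\begin{rem}[Scope]
We have not optimized the polynomial factors in Theorem \ref{thm:main}. They affect neither the limit at $\alpha=e^{-\kappa d}$ nor the exponents $\nu$ and $1/(2d-1)$. Theorem \ref{thm:as} does not cover the limit $\alpha\to0$ in fixed dimension.
\end{rem}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{The construction for Proposition \ref{prop:inst}}\label{sec:construction}

\paragraph{The matrix.} Let $\varrho=1-1/d$, so that $\varrho^d\ge\frac14$. Define
\[
f(\zeta)=\left(\frac{1-\varrho\zeta}{1+\varrho\zeta}\right)^{\nu}=\sum_{k\ge0}f_k\zeta^k,\qquad M_0=f(J).
\]
The coefficients are real and $f_0=1$, so $M_0$ is a real matrix whose only eigenvalue is $1$. Since $\real f>0$ on $|\zeta|<1/\varrho$, Carath\'eodory's coefficient bound gives $|f_k|\le2\varrho^k$.

For $t\le\varrho$, put $\zeta=t/\varrho\le1$ and $v=(\zeta^i)_{i=0}^{d-1}$. Then $f(\zeta)=x(t)$. Entry $i$ of $(M_0-x(t)I)v$ is $-\sum_{k\ge d-i}f_k\zeta^{i+k}$, which has modulus at most $2d\zeta^d\le8dt^d$. Since $\norm v\ge1$,
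\begin{align}\label{eq:res}
\norm{(M_0-x(t)I)v}\le8d^{3/2}t^d\norm v .
\end{align}
For $t>\varrho$, inequality \eqref{eq:res} holds for every $v$, because $t^d\ge\frac14$ and $\norm{M_0-x(t)I}\le2d$.

\paragraph{Its numerical range.} On the unit circle,
\[
|f|\ge\frac1{2d},\qquad|\arg f|\le2\nu\arctan\varrho\le\vartheta-\frac\nu d .
\]
Set $\epsilon=\nu/(8d^2)$. Subtracting $\epsilon$ from $f$ changes its argument by at most $\arcsin(\nu/(4d))\le\nu/(2d)$. Thus $f-\epsilon$ is nonzero on the circle and has argument at most $\vartheta_0=\vartheta-\nu/(2d)$ in absolute value. For $M_1=M_0-\epsilon I$ and $v\in\mathbb C^d$,
\[
v^*M_1v=\frac1{2\pi}\int_0^{2\pi}(f(e^{i\omega})-\epsilon)\Big|\sum_jv_je^{-ij\omega}\Big|^2d\omega .
\]
Hence $S=(M_1+M_1^\tp)/2$ is positive definite, and $M_1=S^{1/2}(I+L)S^{1/2}$ with $L$ real, skew-symmetric and $\norm L\le\tan\vartheta_0$. Also $\norm S\le2d$. The real normal form of $L$ gives
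\[
I+L=\sum_{j=1}^mU_j(I_2+\kappa_j\Omega)U_j^\tp,\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad|\kappa_j|\le\tan\vartheta_0,
\]
where $m=\lceil d/2\rceil$ and each $U_j\in\R^{d\times2}$ has orthonormal columns. The one exception is that, for odd $d$, the second column of $U_m$ is zero and $\kappa_m=0$.

\paragraph{The chain.} Define $\eta$ by $\tilde\gamma:=\gamma(1-\eta)=\sin(\vartheta-\nu/(4d))$. Then $c/d\le\eta<1$. At $\omega=\arccos\tilde\gamma$, the quantity
\[
\bar\kappa=\frac{\tilde\gamma\sin\omega}{1-\tilde\gamma\cos\omega}
\]
equals $\tan(\vartheta-\nu/(4d))>\tan\vartheta_0$. By continuity, we can choose $n\ge3$ and a multiple $\omega$ of $2\pi/n$ for which $\bar\kappa\ge\tan\vartheta_0$.

The states are pairs $(j,\psi)$, where $1\le j\le m$ and $\psi$ is a multiple of $2\pi/n$ modulo $2\pi$. With probability $\eta$, the next state is drawn uniformly. Otherwise $j$ is kept, and $\psi$ moves to $\psi\pm\omega$ with probabilities $(1\pm\kappa_j/\bar\kappa)/2$. This chain is irreducible and aperiodic, with uniform stationary law. Give it the features
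\[
\phi_0(j,\psi)=\left(\frac{2m}{1-\tilde\gamma\cos\omega}\right)^{1/2}S^{1/2}U_je(\psi),\qquad e(\psi)=(\cos\psi,\sin\psi)^\tp .
\]
We have $\E e(\psi)=0$ and $\E e(\psi)e(\psi)^\tp=I_2/2$. After a uniform draw, the next feature has mean zero. Otherwise the next value of $e$ has conditional mean $(\cos\omega\,I_2+(\kappa_j/\bar\kappa)\sin\omega\,\Omega)e(\psi)$. Using $\Omega^\tp=-\Omega$, we find
\[
\E\phi_0(s)(\phi_0(s)-\gamma\phi_0(s'))^\tp=\sum_{j=1}^mS^{1/2}U_j(I_2+\kappa_j\Omega)U_j^\tp S^{1/2}=M_1 .
\]

Finally, $\norm{\phi_0}^2\le Cd^2$. Apply Lemma \ref{lem:noise} with the above $\epsilon$ and with $\lambda=cd^{-2}$ small enough that $\norm\phi\le1$. Then $\Sigma\succeq\lambda\epsilon I$ and $M=\lambda M_0$. Hence $a=\lambda$, and \eqref{eq:res} gives \eqref{eq:pseudo}. The lemma also gives $\chi\ge\lambda^2\epsilon^2/2\ge cd^{-8}$. A uniform draw makes the state stationary, so $\norm{P^k(i,\cdot)-\pi}_1\le2(1-\eta)^{k-1}$ and $\tau\le1+2/\eta\le Cd$. \qed

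\section{Proof of Theorem \ref{thm:markov}}\label{sec:markovproof}

Write $\cT=(\mathrm{Id}+\alpha\cL+\alpha^2\cQ)P$, where $\cL W=A^\tp W+WA$ and $\cQ W=A^\tp WA$ act pointwise. Both operators have norm at most $4$. For a constant symmetric matrix $V$, put
\[
W_1=\hat A^\tp V+V\hat A,\qquad Z=\cQ V+\cL PW_1 .
\]
By \eqref{eq:poisson}, we have $\pi W_1=0$, $\norm{W_1}\le8\tau\norm V$ and $\norm Z\le36\tau\norm V$. The same equation gives $\cL V+PW_1-W_1=-(M^\tp V+VM)$. Hence, for any real $r$,
\begin{align}\label{eq:first}
\big(\cT-(1-2r\alpha)\big)(V+\alpha W_1)=-\alpha(M^\tp V+VM-2rV)+\alpha^2(Z+2rW_1)+\alpha^3\cQ PW_1 .
\end{align}

\paragraph{Part (a).} Take $V=V_r$. Since $r\ge0$ and $\norm M\le2$, we have $V\succeq I/4$. The hypothesis therefore gives $\alpha\le1/25$ and $\alpha\norm{W_1}\le0.08$, so $V+\alpha W_1\succ0$. The first term on the right of \eqref{eq:first} is $-\alpha I$. Since $r\le2$, the other terms have total norm at most $100\tau\alpha^2\norm V\le\alpha$. Lemma \ref{lem:comp} gives $R(\alpha)\ge r$.

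\paragraph{Part (b).} Let $D=P\hat A$ and $N=\pi(DA)$, so that $\norm N\le8\tau$. Since $PW_1=D^\tp V+VD$,
\[
\pi Z=N^\tp V+VN+\mathcal N(V),\qquad\mathcal N(V)=\pi\big(A^\tp VA+A^\tp VD+D^\tp VA\big).
\]
For unit vectors $u,v$ and $X=u^\tp Av$, we have $v^\tp\mathcal N(uu^\tp)v=\pi(X^2+2X\,P\hat X)\ge\chi$. By linearity, $\mathcal N(V)\succeq\chi\trace(V)I$ for all $V\succeq0$.

We absorb the terms containing $N$ into the mean matrix. Let $M'=M-\alpha N$. The hypothesis and $\chi\le8\tau$ imply $8\tau\alpha\le1$ and $\chi\alpha\le1$. Thus $\norm{M'}\le3$, and the shifted Gramian of $M'$ at $-4$ has norm at most $\frac12$. By continuity, there is $r\in(-4,3)$ at which the shifted Gramian $V$ of $M'$ satisfies
\[
\norm V=\frac2{\chi\alpha}.
\]
Let $W_2$ be the Poisson solution \eqref{eq:poisson} for the function $Z+2rW_1$, whose mean is $\pi Z$. Then $\norm{W_2}\le200\tau^2\norm V$. Put $W=V+\alpha W_1+\alpha^2W_2$. Combining \eqref{eq:first} with \eqref{eq:lyap} for $M'$ gives
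\[
\cT W-(1-2r\alpha)W=-\alpha I+\alpha^2\mathcal N(V)+\alpha^3\big(\cQ PW_1+\cL PW_2+2rW_2+\alpha\cQ PW_2\big).
\]
The second term on the right is at least $2\alpha I$. The third has norm at most
\[
5000\,\tau^2\alpha^3\norm V=10^4\tau^2\alpha^2/\chi\le\alpha .
\]
So the right side is positive semidefinite. Since $\pi W=V\succ0$ and $1-2r\alpha>0$, Lemma \ref{lem:comp} gives $R(\alpha)\le r$. The smallest singular value of $M'-wI$ is at most $\delta(w)+8\tau\alpha$. Applying \eqref{eq:cs} to $M'$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:as}}\label{sec:asproof}

We divide time into blocks with two parts. The matrix product over the second part has a direction of slow decay. During the first part, noise puts a component of size about $\sqrt\alpha$ into that direction.

In this section, $\poly$ stands for $d^C$ with $C$ depending only on $\gamma$. All probability estimates are uniform in the initial state of $\{z^k\}$. Let $\Lambda=d^{K_1}$. We choose $K_1$ in Step 2, and then take $K$ large in terms of $K_1$. The exponents in Step 1 do not depend on $K_1$.

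\paragraph{Step 1: a transient of the mean dynamics.} Set
\[
t=(\Lambda\sqrt\alpha)^{1/d},\qquad r=a\,x(t),\qquad E(y)=e^{ry}e^{-yM},\qquad G=\max_{y\ge0}\norm{E(y)},
\]
and let the maximum be attained at $y_*$. The assumptions on $\ell$ give $d^{-1/2}\le t\le1-1/(2d)$. In particular $r\ge cd^{-3}$. Since $t\ge\alpha^{1/(2d-1)}$, we also have $r\le aF_d(\alpha)$.

Integrating the derivative of $\norm{E(y)v}^2$ gives $G^2\le2\norm{M-rI}\norm{V_r}\le8\norm{V_r}$. By Proposition \ref{prop:gram}, $G\le\poly\cdot t^{-d}$.

Let $r_\pm=a\,x((1\pm\frac1{4d})t)$. By \eqref{eq:x}, both $r-r_+$ and $r_--r$ are at least $1/\poly$. From \eqref{eq:pseudo},
\[
\frac{t^{-d}}{\poly}\le\norm{(M-r_+I)^{-1}}\le\frac G{r-r_+},
\]
so $G\ge t^{-d}/\poly$. The upper bound on $G$, applied with $r_-$ in place of $r$, gives $\norm{E(y)}\le e^{-(r_--r)y}\poly\cdot t^{-d}$. Hence $y_*\le\poly$. Finally, $\norm{e^{-yM}}\le1$ because $M+M^\tp\succeq0$, so $ry_*\ge\log G$. In summary, for large $K$,
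\begin{align}\label{eq:G}
\frac1{\Lambda\poly}\le G\sqrt\alpha\le\frac{\poly}{\Lambda},\qquad y_*\le\poly,\qquad ry_*\ge\frac\ell4 .
\end{align}

\paragraph{Step 2: the random product retains the transient.} Let $n=\lceil y_*/\alpha\rceil$ and $E_k=E(k\alpha)$. Choose a unit vector $v$ with $\norm{E_nv}\ge G/2$, and put $Y_k=e^{rk\alpha}\Pi_kv$. Let $\tilde A_k=A(z^k)+M$ and $\Delta=(I-\alpha M-e^{-\alpha M})/\alpha^2$, so that $\norm\Delta\le C$. Variation of constants gives
\begin{align}\label{eq:voc}
Y_j-E_jv=\alpha e^{r\alpha}\sum_{k<j}E_{j-1-k}(\tilde A_k+\alpha\Delta)Y_k .
\end{align}
By \eqref{eq:poisson},
\begin{align}\label{eq:split}
\tilde A_k=\big[\hat A(z^{k+1})-P\hat A(z^k)\big]+\big[\hat A(z^k)-\hat A(z^{k+1})\big].
\end{align}
Let $Y_*=\max_{k\le n}\norm{Y_k}_{L^2}$. The first bracket produces martingale differences. For $j\le n$, their contribution to \eqref{eq:voc} has $L^2$ norm at most $C\tau\alpha\sqrt n\,GY_*$. For the second bracket, we sum by parts, using $\norm{E_{k+1}-E_k}\le C\alpha G$ and $\norm{Y_{k+1}-Y_k}\le C\alpha\norm{Y_k}$. Its contribution, together with that of $\Delta$, is at most $C\tau\alpha(1+n\alpha)GY_*$. Thus
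\[
\max_{j\le n}\norm{Y_j-E_jv}_{L^2}\le\beta Y_*,\qquad\beta=C\tau(1+n\alpha)G\sqrt\alpha\le\poly/\Lambda .
\]
Choose $K_1$ so that $\beta\le d^{-3}$. Then $Y_*\le G+\beta Y_*$ gives $Y_*\le2G$, and Chebyshev's inequality yields
\begin{align}\label{eq:second}
\mathbb P\big(\norm{\Pi_n}<e^{-rn\alpha}G/4\big)\le Cd^{-6}.
\end{align}

\paragraph{Step 3: noise reaches the slow direction.} Let $m=\lceil d^{-13}/\alpha\rceil$ and $h=m\alpha$. For large $K$, we have $m\ge d^{26}$ and $d^{-13}\le h\le2d^{-13}$. Let $v$ now be any unit vector. Use \eqref{eq:voc} with $r=0$ to write
\[
\Pi_mv=e^{-hM}v+\alpha\sum_{k<m}\tilde A_kv+\mathcal E .
\]
For $k\le m$, both $\norm{e^{-k\alpha M}-I}$ and $\norm{\Pi_k-I}$ are at most $Ch$. Applying \eqref{eq:split} as in Step 2 therefore gives $\norm{\mathcal E}_{L^2}\le C\tau\alpha(h\sqrt m+1)$. Since $\tau\le Cd$,
\begin{align}\label{eq:err}
\mathbb P\big(\norm{\mathcal E}>d^{-9}\alpha\sqrt m\big)\le Cd^{20}(h^2+1/m)\le Cd^{-6}.
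\end{align}

Write $\Pi_{m+n}=\Pi'\Pi_m$, and let $u$ be a top right singular vector of $\Pi'$, chosen as a function of $\Pi'$. Condition on everything except the noise vectors $g^k$ with $k$ even and $2\le k<m$. (Under IID sampling, $g^k$ is the noise in the first state of $z^k$.) This conditioning fixes $u$. As in Lemma \ref{lem:noise}, $\sum_{k<m}u^\tp\tilde A_kv$ is then a constant plus at least $m/3$ independent summands. Each is bounded by $4$ and has variance at least $a^2\epsilon^2\ge cd^{-8}$.

By the Berry--Esseen theorem, a sum of independent variables bounded by $4$, with total variance $s^2$, falls in a given interval of length $l$ with probability at most $C(l+1)/s$. For $l=4d^{-9}\sqrt m$, this probability is at most $Cd^{-5}$. Combining this with \eqref{eq:err},
\begin{align}\label{eq:firstpart}
\mathbb P\big(|u^\tp\Pi_mv|<d^{-9}\sqrt{\alpha h}\big)\le Cd^{-5}.
\end{align}

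\paragraph{Step 4: iteration.} We have $\norm{\Pi_{m+n}v}\ge\norm{\Pi'}\,|u^\tp\Pi_mv|$. Put $T=(m+n)\alpha\ge y_*$. By \eqref{eq:G}, \eqref{eq:second} and \eqref{eq:firstpart}, with probability at least $1-Cd^{-5}$,
\[
\log\norm{\Pi_{m+n}v}\ge-rT-C\log d .
\]
On the remaining event, $\log\norm{\Pi_{m+n}v}\ge(m+n)\log(1-2\alpha)\ge-4T$. Therefore
\[
\E\log\norm{\Pi_{m+n}v}\ge-rT-C\log d-Cd^{-5}T
\]
for every unit vector $v$ and every initial state. Apply this bound to successive blocks, using the Markov property. We obtain
\[
R_{\rm as}(\alpha)\le r+\frac{C\log d}{y_*}+Cd^{-5}\le r\left(1+\frac{C\log d}{\ell}\right).
\]
The last step uses \eqref{eq:G}, $r\ge cd^{-3}$ and $\ell\le d\log d$. Since $r\le aF_d(\alpha)$, the theorem follows. \qed

\end{document}
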